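# A Characterization of Exact Pivots for Measures of Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a possibly randomized estimator an exact pivot if the distribution of its error involves no unknown quantity. We determine all functions of a covariance matrix that have an exact pivot in a centered Gaussian random sample of some finite size. They are the functions that extend holomorphically to the complex symmetric matrices with positive definite real part, with an imaginary part of at most logarithmic growth. For centered elliptical samples with an unknown generator, this condition is necessary but not always sufficient. It is sufficient for logarithms of scale-invariant algebraic functions of a bivariate scatter matrix, and for two families of parameters in higher dimensions. In both models and in every fixed dimension, we also determine all limit distributions of exact pivots. Once a parameter has one exact pivot, the convolution theorem is the only restriction. For instance, with $n$ centered elliptical variables of unknown scales, every Fisher-transformed partial correlation has exact distribution-free pivots with asymptotic variance $(n+2)/n$, which is the smallest possible for such pivots.

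*Keywords:* Correlation, Exact Inference, Fisher Transformation, Elliptical Distributions, Convolution Theorem, Stable Polynomials

*JEL Classification:* C12, C13, C14, C58

## 1 Introduction

Much applied work on correlations treats the error of the transformed sample correlation as though its distribution were known. This is how correlations are compared between samples, pooled, and monitored for breaks. Even for Gaussian data the practice rests on an approximation, because the distribution of the error changes with the true correlation (Fisher, 1921; Hotelling, 1953). Archakov and Hansen (2026) examine the corresponding approximation for the matrix logarithm of a correlation matrix.

Building on Fisher (1919), Archakov (2026) shows that the approximation can sometimes be avoided. If a centered elliptical pair has equal scales, the similarity variable $\log|x_1+x_2|-\log|x_1-x_2|$ equals the Fisher-transformed correlation plus a hyperbolic secant error, whatever the generator. A similar result holds for several variables with equal scales and equal correlations. Without these restrictions, the inference in that paper is asymptotic.

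This raises two questions. Which measures of association can be estimated with an error of exactly known distribution when the scatter matrix is unrestricted? And how much precision must be given up in exchange?

We answer the first question completely for Gaussian random samples. The answer depends on the behavior of the parameter at complex covariance matrices. For the logarithm of a rational function in lowest terms, the criterion is that neither the numerator nor the denominator vanishes at a complex symmetric matrix with positive definite real part. Thus $\log\operatorname{tr}\Sigma$ has an exact pivot, while $\log\operatorname{tr}\Sigma^2$ has none at any sample size, although both are analytic and have bounded information bounds. For the elliptical class we prove the same criterion for several families of parameters, and we give a parameter for which the two models differ.

We answer the second question completely in both models. Every limit distribution that the convolution theorem of Hájek (1970) allows at all scatter matrices is attained by exact pivots, provided that one exact pivot exists. No further assumption on the parameter is needed.

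The closest work besides Archakov (2026) is Tamano (2026). It studies polynomials $\psi$ of a Gaussian covariance matrix for which the plug-in ratio $\psi(\hat\Sigma)/\psi(\Sigma)$ is pivotal, and notes that the Fisher transformation does not give such a pivot. We allow all parameters and all estimators.

Several of our tools have earlier sources. Unbiased estimation by Laplace inversion appears in Olkin and Pratt (1958), and analytic continuation is central to Linnik's (1968) treatment of nuisance parameters. The link between Cauchy samples and harmonic functions is developed by McCullagh (1996). The polynomials in our criterion are, up to rotation by $i$, the psd-stable polynomials of Jörgens and Theobald (2018). Turning signed unbiased estimators into probabilities by taking more observations is familiar from Bernoulli factories (Nacu and Peres, 2005). U-statistics whose order grows like the square root of the sample size appear in van Es and Helmers (1988).

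Throughout, observations are independent, the location is zero, and the dimension is fixed. The efficient estimators are constructed for all sufficiently large samples, and we do not quantify the threshold. We do not obtain a criterion for existence that covers every parameter in the elliptical model.

## 2 Exact Pivots for Functions of a Scatter Matrix

Let $x_1,\dots,x_T$ be a random sample in $\mathbb R^n$, $n\ge2$, and let $\Sigma$ range over all positive definite matrices. We consider two models.

- In the *Gaussian model*, $x_t\sim N(0,\Sigma)$.
- In the *elliptical model*, $x_t=R_t\Sigma^{1/2}e_t$. Here $e_t$ is uniform on the unit sphere, and $R_t>0$ is independent of $e_t$ with an arbitrary unknown distribution.

A parameter is any function $\gamma(\Sigma)\in\mathbb R^d$. In the elliptical model it must be scale invariant, $\gamma(c\Sigma)=\gamma(\Sigma)$ for $c>0$.

A possibly randomized estimator $\hat\gamma$ is an *exact pivot* if $\hat\gamma-\gamma(\Sigma)$ has the same distribution throughout the model. We call $\gamma$ *pivotal* if it has an exact pivot for some finite $T$.

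Randomization can be replaced by three extra observations. Their slopes $h_t=x_{2,t}/x_{1,t}$ are Cauchy, so $(h_1-h_2)/(h_1-h_3)$ has a known continuous distribution and can serve as the random number.

Let $\mathcal Z$ be the convex set of complex symmetric $n\times n$ matrices with positive definite real part. For $Z\in\mathcal Z$, put
$$
\alpha(Z)=\max_{a\in\mathbb R^n\setminus\{0\}}\frac{|a'(\operatorname{Im}Z)a|}{a'(\operatorname{Re}Z)a}.
$$
Each $Z\in\mathcal Z$ can be written as $A^{1/2}(I+iY)A^{1/2}$, with $A$ positive definite and $Y$ real symmetric. Then $\alpha(Z)$ is the operator norm of $Y$. Since $(I+iY)^{-1}=(I+Y^2)^{-1}(I-iY)$, both $\mathcal Z$ and $\alpha$ are invariant under inversion. They are also invariant under real congruence.

## 3 Existence of Exact Pivots

### 3.1 The Gaussian Model

**Theorem 1.** *A parameter $\gamma$ is pivotal in the Gaussian model if and only if it has a holomorphic extension to $\mathcal Z$ such that, for some constant $C$,*
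$$
|\operatorname{Im}\gamma(Z)|\le C\log\bigl(2+\alpha(Z)\bigr)\qquad\text{for all }Z\in\mathcal Z. \tag{1}
$$

The theorem assumes nothing about the smoothness of $\gamma$, the invariance of the estimator, or the moments of its error.

Many measures of association are logarithms of algebraic functions. We call $\psi$ algebraic if $P(\Sigma,\psi(\Sigma))=0$ for some nonzero polynomial $P$. For such functions the growth condition is automatic.

**Proposition 1.** *Let $\psi>0$ be algebraic. Then $\log\psi$ is pivotal in the Gaussian model if and only if $\psi$ extends to a holomorphic function without zeros on $\mathcal Z$. In that case $\operatorname{Im}\log\psi$ is bounded. If $\psi=p/q$ for coprime polynomials $p$ and $q$, the condition is that neither has a zero in $\mathcal Z$.*

### 3.2 The Elliptical Model

An exact pivot in the elliptical model is also one in the Gaussian model, so the condition of Theorem 1 remains necessary.

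To state sufficient conditions, take any $n$ linearly independent linear combinations of the variables, in any order. A *partial scatter matrix* $\Sigma^*$ is the $2\times2$ scatter matrix of two of them after regression on $r\ge0$ of the others. The *residual scatters* $\delta_1,\dots,\delta_n$ are the scatters of each combination after regression on its predecessors. Both are Schur complements.

**Theorem 2.** *(i) Suppose that each coordinate of $\gamma$ is a finite sum of terms $\Gamma(\Sigma^*)$ or $\Gamma(\delta_1,\dots,\delta_n)$, where the linear combinations may differ between terms. Suppose that each $\Gamma$ is real and scale invariant. Suppose also that it extends holomorphically, with bounded imaginary part, to the $2\times2$ version of $\mathcal Z$ or to $\{\operatorname{Re}\delta_j>0\text{ for all }j\}$, respectively. Then $\gamma$ is pivotal in the elliptical model.*

*(ii) Let $\psi>0$ be a scale-invariant algebraic function of one partial scatter matrix, or of one sequence of residual scatters. Then $\log\psi$ is pivotal in the elliptical model if and only if it is pivotal in the Gaussian model. For $n=2$, this covers every positive scale-invariant algebraic $\psi$.*

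*(iii) For $n=2$, with correlation $\rho$, the parameter $\arcsin\rho$ is pivotal in the Gaussian model but not in the elliptical model.*

Part (iii) concerns a multiple of Kendall's tau. This parameter has a distribution-free unbiased estimator, the quadrant statistic, but no distribution-free exact pivot.

## 4 Efficiency of Exact Pivots

A pivotal parameter is smooth by Theorem 1. Write its differential as $d\gamma_j=\operatorname{tr}(\nabla\gamma_j\,d\Sigma)$, with $\nabla\gamma_j$ symmetric, and define
$$
V(\Sigma)_{jl}=2c_n\operatorname{tr}(\Sigma\,\nabla\gamma_j\,\Sigma\,\nabla\gamma_l).
$$
In the Gaussian model we set $c_n=1$, which gives the Cramér–Rao bound. In the elliptical model we set $c_n=(n+2)/n$, which gives the bound for the directions of the observations (Tyler, 1987b).

**Theorem 3.** *In either model, let $\gamma$ be pivotal and let $\mathcal L$ be a distribution on $\mathbb R^d$. The following are equivalent.*

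*(a) There are exact pivots $\hat\gamma_T$, for all large $T$, such that $\sqrt T(\hat\gamma_T-\gamma)\overset{d}{\to}\mathcal L$.*

*(b) For every $\Sigma$ there is a distribution $\kappa_\Sigma$ such that $\mathcal L=N(0,V(\Sigma))*\kappa_\Sigma$.*

The proof shows that $V$ is bounded, so such limits always exist. A normal limit $N(0,V_0)$ is attainable exactly when $V_0-V(\Sigma)$ is positive semidefinite for all $\Sigma$. If $V$ is constant, exact pivots attain it at every $\Sigma$.

In the elliptical model our estimators use only the directions of the observations. They therefore remain exact if each observation is multiplied by an arbitrary positive random number, such as a common volatility factor.

## 5 Applications to Correlation and Similarity

For a $2\times2$ matrix $Z\in\mathcal Z$, put $\rho(Z)=Z_{12}/(\sqrt{Z_{11}}\sqrt{Z_{22}})$. If $\rho(Z)=\pm c$ with $c\ge1$, then $Z+(c-1)\operatorname{diag}Z$ is a singular element of $\mathcal Z$, which is impossible. Hence
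$$
\rho(Z)\notin(-\infty,-1]\cup[1,\infty). \tag{2}
$$
The Fisher transformation $\phi_\rho=\operatorname{artanh}\rho$ maps this slit plane onto the strip $|\operatorname{Im}\phi|<\pi/2$. This is why exact inference is possible on the Fisher scale.

By contrast, consider
$$
Z_y=\begin{pmatrix}1&iy\\ iy&1\end{pmatrix},\qquad y>0. \tag{3}
$$
Here both $\rho$ and the regression slope have imaginary part $y=\alpha(Z_y)$, which violates (1).

The table lists some consequences. We write $C_\Sigma$ for the correlation matrix, $P_n$ for the projection on the vector of ones, and $P_n^\perp=I-P_n$.

| Parameter | Pivotal, Gaussian | Pivotal, elliptical |
|---|---|---|
| Any vector of Fisher-transformed ordinary or partial correlations | yes | yes |
| Resemblance, $\operatorname{artanh}\{2\Sigma_{12}/(\Sigma_{11}+\Sigma_{22})\}$ | yes | yes |
| $\log\det C_\Sigma$ | yes | yes |
| Joint similarity, $\log\{\operatorname{tr}(P_n\Sigma)/\operatorname{tr}(P_n^\perp\Sigma)\}$ | yes | yes for $n=2$; not settled for $n\ge3$ |
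| $\arcsin\rho$, for $n=2$ | yes | no |
| $\rho$, or a regression slope | no | no |
| Eigenvalue concentration, $\log\{\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2\}$ | no | no |

The second and fourth rows use $\operatorname{Re}\operatorname{tr}(BZ)>0$ for nonzero positive semidefinite $B$. The third uses (2) and $\det C_\Sigma=\prod_{i<j}(1-\rho_{ij|1,\dots,i-1}^2)$. The last holds because $\operatorname{tr}Z^2=0$ at $Z=\operatorname{diag}(\sqrt{n-1}\,(1+i),1-i,\dots,1-i)$.

The Gaussian information bound for a Fisher-transformed ordinary or partial correlation is one. Theorem 3 therefore gives exact distribution-free pivots with
$$
\sqrt T(\hat\gamma_T-\phi_\rho)\overset{d}{\to}N\Bigl(0,\frac{n+2}{n}\Bigr),
$$
and no smaller variance is possible. For $n=2$ this is the variance $2$ of the scale-equalized estimator of Archakov (2026). For larger $n$, the other variables bring it closer to the Gaussian value.

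If two independent samples share the value of $\gamma$, the difference of their exact pivots has a known distribution. Every "yes" in the table thus gives a consistent two-sample test of exact size. The partial correlations $\rho_{ij|1,\dots,i-1}$ determine $C_\Sigma$ (Lewandowski, Kurowicka and Joe, 2009). The equality of two correlation matrices can therefore be tested exactly, with different unknown scales and generators in the two samples.

## 6 Conclusion

For centered Gaussian random samples, a parameter has an exact pivot precisely when it extends holomorphically to $\mathcal Z$ with the growth in (1). In both the Gaussian and the elliptical model, one exact pivot is enough to reach every limit distribution that the convolution theorem allows at all scatter matrices.

Two problems remain. One is a criterion for all parameters in the elliptical model, which by Theorem 2(iii) must be stricter than (1). The other is to make the efficient constructions practical at moderate sample sizes.

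## Appendix

We write $|Y|$ for the Frobenius norm and $\hat\nu$ for the characteristic function of a distribution $\nu$. Constants $C$ may change from line to line.

Fix a probability density $\omega$ on $\mathbb R^d$ such that $\hat\omega$ has compact support and $\omega(z)\asymp(1+|z|)^{-d-3}$. To obtain one, convolve $(1+|z|^2)^{-(d+3)/2}$ with $|\varphi|^2$ and normalize, where $\varphi\ne0$ is a Schwartz function with compactly supported Fourier transform. The density $\omega_\varepsilon(z)=\varepsilon^{-d}\omega(z/\varepsilon)$ satisfies
$$
\omega_\varepsilon(z-y)\le C_\varepsilon(1+|y|)^{d+3}\omega_\varepsilon(z). \tag{A.1}
$$

In the Gaussian model let $S=T^{-1}\sum_tx_tx_t'$. Let $\pi_T$ be the complex measure of total mass one on real symmetric matrices that is proportional to
$$
e^{iT\operatorname{tr}Y/2}\det(I+iY)^{-T/2}\,dY.
$$
The next proof shows that this normalization is possible.

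**Lemma A.1.** *Let $f$ be holomorphic on $\mathcal Z$, with $|f|\le C(1+\alpha)^k$, $k\ge0$, and $T>2k+n(n+1)$. Then, in the Gaussian model,*
$$
\mathbb E_\Sigma\int f\bigl(S^{1/2}(I+iY)^{-1}S^{1/2}\bigr)\,\pi_T(dY)=f(\Sigma).
$$

*Proof.* Put $F(\Omega)=f(\Omega^{-1})(\det\Omega)^{-T/2}$. For $\Omega=A+iB$ with $B=A^{1/2}YA^{1/2}$, we have $dB=(\det A)^{(n+1)/2}dY$ and
$$
|F(\Omega)|\le C(\det A)^{-T/2}(1+|Y|)^k(1+|Y|^2)^{-T/4}.
$$
So the $L^1$ and $L^2$ norms of $F(A+i\,\cdot)$ are locally bounded in $A$.

By the Paley–Wiener theorem for tubes (Stein and Weiss, 1971, Chapter III, §2), a holomorphic function with locally bounded $L^2$ norms is an absolutely convergent Laplace transform. Thus $F(\Omega)=\int e^{-T\operatorname{tr}(\Omega S)/2}h(S)\,dS$, the integral being over all symmetric $S$. Fourier inversion gives, for every positive definite $A$,
$$
h(S)=c\int e^{T\operatorname{tr}\{(A+iB)S\}/2}F(A+iB)\,dB .
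$$

In particular, $|h(S)|\le Ce^{T\operatorname{tr}(AS)/2}(\det A)^{(n+1-T)/2}$. If $a'Sa\le0$ for some $a\ne0$, take $A=I+\lambda aa'$ and let $\lambda\to\infty$ to get $h(S)=0$. If $S$ is positive definite, take $A=S^{-1}$ to get
$$
h(S)=c'(\det S)^{(T-n-1)/2}\int f\bigl(S^{1/2}(I+iY)^{-1}S^{1/2}\bigr)e^{iT\operatorname{tr}Y/2}\det(I+iY)^{-T/2}dY .
$$
Comparison with the Wishart density proves the identity up to a nonzero constant that does not depend on $f$. The choice $f=1$ identifies that constant. $\square$

**Lemma A.2.** *In the Gaussian model, let $\gamma$ satisfy the condition of Theorem 1. Then $V$ is bounded. If $\mathcal L$ satisfies Theorem 3(b) and $\varepsilon>0$, then for all large $T$ there is an estimator with $\sqrt T(\hat\gamma-\gamma(\Sigma))\sim\mathcal L*\omega_\varepsilon$ for every $\Sigma$.*

*Proof.* For complex symmetric $X$, put $\gamma_S(X)=\gamma(S^{1/2}(I+X)^{-1}S^{1/2})-\gamma(S)$. On the ball $|X-iY|\le1/2$ we have $I+X\in\mathcal Z$ and $\alpha(I+X)\le2|Y|+1$. The Schwarz integral formula bounds the derivatives of a holomorphic function at the center of a ball by its imaginary part on the ball. So (1) bounds the first two derivatives of $\gamma_S$ at $iY$ by $C\log(2+|Y|)$, uniformly in $S$.

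Hence $G_j=S^{1/2}\nabla\gamma_j(S)S^{1/2}$ is bounded, and so is $V$. Together with (1), the derivative bounds also give, uniformly in $S$,
$$
\begin{aligned}
&\gamma_{S,j}(iY)=-i\operatorname{tr}(G_jY)+O(|Y|^2)\quad\text{for }|Y|\le1,\\
&|\gamma_S(iY)|\le C|Y|(1+|Y|),\qquad |\operatorname{Im}\gamma_S(iY)|\le C\log(1+|Y|).
\end{aligned}\tag{A.2}
$$

Define
$$
M_T(t;S)=\int\exp\{i\sqrt T\,t'\gamma_S(iY)\}\,\pi_T(dY).
$$
For $t$ in a fixed ball and $T$ large, Lemma A.1 applies to $f=\exp(i\sqrt T\,t'\gamma)$, with $k=O(\sqrt T)$. It gives
$$
\mathbb E_\Sigma\bigl[e^{i\sqrt Tt'\gamma(S)}M_T(t;S)\bigr]=e^{i\sqrt Tt'\gamma(\Sigma)}. \tag{A.3}
$$
Also $M_T(0;S)=1$. Since $\gamma(\bar Z)=\overline{\gamma(Z)}$, the substitution $Y\mapsto-Y$ gives $M_T(-t;S)=\overline{M_T(t;S)}$.

*[Limit of $M_T$]* Substitute $Y=U/\sqrt T$ in $M_T$ and in the normalizing integral of $\pi_T$. Put $\ell=T\log(1+|Y|^2)$. Treating $|Y|\le1$ and $|Y|>1$ separately gives $\sqrt T\log(1+|Y|)\le\sqrt{2\ell}+\ell/\sqrt T$. By (A.2), a $t$-derivative of order $m$ of the integrand is then bounded, for large $T$, by
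$$
C(1+|U|)^{2m}\exp\{C(\sqrt{\ell}+\ell/\sqrt T)-\ell/4\}\le C(1+|U|)^{2m}(1+|U|^2/T)^{-T/8}.
$$
The right side decreases in $T$ and is eventually integrable.

The integrand converges to $\exp\{\sum_jt_j\operatorname{tr}(G_jU)-|U|^2/4\}$, together with its $t$-derivatives, uniformly in $S$ and for bounded $t$ and $U$. Evaluating the Gaussian integral, we obtain
$$
M_T(t;S)\,e^{-t'V(S)t/2}\to1 \tag{A.4}
$$
with all $t$-derivatives, uniformly in $S$ and for bounded $t$.

*[Construction]* Choose an even smooth function $\chi$ of compact support that equals one on the support of $\hat\omega_\varepsilon$. Let $\varphi_{T,S}$ be the real function with Fourier transform $\chi(t)\{M_T(t;S)e^{-t'V(S)t/2}-1\}$. By (A.4) and integration by parts,
$$
\sup_S\int(1+|y|)^{d+3}|\varphi_{T,S}(y)|\,dy\to0 .
$$
By (A.1), $\omega_\varepsilon+\omega_\varepsilon*\varphi_{T,S}$ is therefore nonnegative for all $S$ once $T$ is large. It integrates to one.

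Draw $\xi$ from the convolution of this density with $\kappa_S$, which is weakly continuous in $S$. The conditional characteristic function of $\xi$ is $\hat{\mathcal L}(t)\hat\omega_\varepsilon(t)M_T(t;S)$, read as zero off the support of $\hat\omega_\varepsilon$. By (A.3), the estimator $\hat\gamma=\gamma(S)+\xi/\sqrt T$ has the required error distribution. $\square$

**Proof of Theorem 1.** Sufficiency follows from Lemma A.2, with $\mathcal L=N(0,cI)$ and $c$ large.

For necessity, let $\hat\gamma$ be an exact pivot with error distribution $\nu$. The distribution of $\hat\gamma$ is continuous in $\Sigma$ and is the translate of $\nu$ by $\gamma(\Sigma)$. Hence $\gamma$ is continuous.

Fix a coordinate $j$, with marginal error distribution $\nu_j$, and choose $\tau>0$ with $|\hat\nu_j(\pm\tau)|\ge1/2$. Then
$$
F_\pm(\Sigma):=e^{\pm i\tau\gamma_j(\Sigma)}=\mathbb E_\Sigma\, g_\pm,\qquad g_\pm=\frac{\mathbb E[e^{\pm i\tau\hat\gamma_j}\mid x_1,\dots,x_T]}{\hat\nu_j(\pm\tau)},\qquad|g_\pm|\le2. \tag{A.5}
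$$
Replace $\Sigma$ by $Z$ in the Gaussian density. This extends $F_\pm$ holomorphically to $\mathcal Z$, with
$$
|F_\pm(Z)|\le2\Bigl(\frac{|\det Z^{-1}|}{\det\operatorname{Re}Z^{-1}}\Bigr)^{T/2}\le2(1+\alpha(Z)^2)^{nT/4}.
$$

The identity $F_+F_-=1$ holds for real matrices, and hence on $\mathcal Z$. So $F_+$ has no zeros, and it has a holomorphic logarithm on the convex set $\mathcal Z$. Since $\gamma_j$ is continuous, one branch equals $i\tau\gamma_j$ on the real matrices. This extends $\gamma_j$. Finally, $e^{\tau|\operatorname{Im}\gamma_j|}=\max|F_\pm|$ gives (1). $\square$

**Proof of Proposition 1.** Necessity follows from Theorem 1. Conversely, suppose that $\psi$ extends without zeros. The equation $P(Z,\psi(Z))=0$ then holds on $\mathcal Z$. Fix a positive definite $\Sigma_0$ with $P(\Sigma_0,\cdot)\not\equiv0$.

For $Z\in\mathcal Z$ and $0\le s\le1$, put $f(s)=\psi(\Sigma_0+s(Z-\Sigma_0))$. Both $f$ and $\bar f$ satisfy nonzero polynomial equations whose degrees are bounded independently of $Z$. Taking a resultant gives an equation $P_1(s,\operatorname{Re}f(s))=0$ of the same kind.

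The function $\operatorname{Re}f$ is analytic and positive at zero, so we may divide $P_1(s,y)$ by its largest factor $y^k$. The zeros of $\operatorname{Re}f$ are then roots of the nonzero polynomial $P_1(s,0)$, and their number is bounded. Between consecutive zeros, $\arg f$ changes by at most $\pi$. Thus $\operatorname{Im}\log\psi$ is bounded, and Theorem 1 applies.

For the last claim, the common zeros of coprime polynomials have complex codimension at least two. A zero of either polynomial in $\mathcal Z$ therefore produces a zero or a pole of $p/q$ in $\mathcal Z$. $\square$

From now on, the direction of $x$ is the line through $x$, represented by a unit vector $u$. In the elliptical model its distribution $P_\Sigma$ has density $(\det\Sigma)^{-1/2}(u'\Sigma^{-1}u)^{-n/2}$ with respect to the uniform distribution. An invertible matrix $g$ maps $P_\Sigma$ to $P_{g\Sigma g'}$.

**Lemma A.3.** *In the elliptical model, the error distribution of any exact pivot is also that of an exact pivot that uses only the directions of the same $T$ observations.*

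*Proof.* Take $\log R_t\sim N(0,s^2)$. Give the observed directions independent random signs and new independent lengths with this lognormal distribution. The result differs from the true sample by at most $C_\Sigma T/s$ in total variation, because $\log|\Sigma^{1/2}e_t|$ is bounded.

Apply the given pivot to this artificial sample. The resulting estimator $\hat\gamma^{(s)}$ uses only directions. For every $\Sigma$, its error distribution converges to the required one as $s\to\infty$.

Under $\Sigma=I$, the joint distributions of $(u_1,\dots,u_T,\hat\gamma^{(s)})$ are tight. Take a weak limit and use its conditional distribution given the directions as the estimator. The likelihood ratios $dP_\Sigma/dP_I$ are bounded and continuous, so the weak convergence holds under every $\Sigma$. $\square$

**Proof of Theorem 2.** We use the following facts (Zygmund, 1959, Chapter XVII). A bounded holomorphic function on a product of half-planes has nontangential limits almost everywhere and is their Poisson integral. The limits are nonzero almost everywhere unless the function vanishes identically.

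*[A sampling device]* Let $\Phi$ be holomorphic on such a product, with $|\operatorname{Im}\Phi|\le\pi/2$. Applying the facts above to $1/(\Phi+\pi i)$ shows that $\Phi$ has finite boundary values. Suppose that we observe a boundary point $H$ drawn from the Poisson kernel of an unknown point $\theta$, and that $\Phi(\theta)$ is real.

Write $\Phi(H)=a+ib$. Draw $\eta$ with characteristic function $e^{ita}\cosh(tb)/\cosh(\pi t/2)$. This is the real part of the point at which Brownian motion from $a+ib$ leaves the strip. Since $e^{\pm it\Phi}$ is bounded and holomorphic,
$$
\mathbb Ee^{it\eta}=\frac{\mathbb Ee^{it\Phi(H)}+\overline{\mathbb Ee^{-it\Phi(H)}}}{2\cosh(\pi t/2)}=\frac{e^{it\Phi(\theta)}}{\cosh(\pi t/2)}.
$$
Thus $\eta-\Phi(\theta)$ has the hyperbolic secant distribution.

*[Part (i)]* Different terms and coordinates can be estimated from disjoint subsamples. It suffices to treat one term, rescaled so that $|\operatorname{Im}\Gamma|\le\pi/2$. The constructions below use only directions, so we may assume that the data are Gaussian.

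Consider first $\Gamma(\Sigma^*)$. From $r+1$ observations, form the matrix $X_0$ of the $r$ regressors and the columns $X_1,X_2$ of the two variables. Let $c$ be a unit vector orthogonal to the columns of $X_0$. Given $X_0$, the pair $(c'X_1,c'X_2)$ is $N(0,\Sigma^*)$. So $h=c'X_2/c'X_1$ is Cauchy, and its density is the Poisson kernel of both
$$
\theta=\bigl(\Sigma^*_{12}+i\sqrt{\det\Sigma^*}\bigr)/\Sigma^*_{11}\qquad\text{and}\qquad\bar\theta .
$$

For $\operatorname{Im}z>0>\operatorname{Im}w$, put
$$
Z(z,w)=\frac{2i}{z-w}\begin{pmatrix}1&(z+w)/2\\(z+w)/2&zw\end{pmatrix}.
$$
Its quadratic form at $(-s,1)'$ has reciprocal $\{(w-s)^{-1}-(z-s)^{-1}\}/(2i)$, which has positive real part for real $s$. Also $\operatorname{Re}Z_{11}>0$. Hence $Z(z,w)$ has positive definite real part. Moreover, $Z(\theta,\bar\theta)$ is a positive multiple of $\Sigma^*$. The device applies to $\Phi(z,w)=\Gamma(Z(z,w))$ and two independent copies of $h$.

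Consider next $\Gamma(\delta_1,\dots,\delta_n)$, with the chosen combinations as coordinates. The vector $y=(x_2,\dots,x_n)'/x_1$ has characteristic function $\exp(it'\mu-\sqrt{t'Bt})$. Here $\mu$ contains the regression slopes on $x_1$, and $\Sigma_{11}B$ is the Schur complement of $\Sigma_{11}$. For two independent copies, $(y-\tilde y)/2$ has the same distribution with $\mu=0$.

Two directions from $P_\Sigma$ thus give one direction with block-diagonal scatter $\operatorname{diag}(\Sigma_{11},\Sigma_{11}B)$. Repeating the step with each successive coordinate as denominator gives a direction $u\sim P_D$, where $D=\operatorname{diag}(\delta_j)$. The normal $v$ to $n-1$ further such directions has distribution $P_{D^{-1}}$.

Give $u$ and $v$ random signs. Then $(iu_j/v_j)_j$ is distributed as a positive multiple of $(i\delta_jC_j)_j$, with independent standard Cauchy $C_j$. The latter vector is drawn from the Poisson kernel of $(\delta_j)_j$ in the product of right half-planes. The multiple does not affect $\Gamma$, so the device applies.

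*[Part (ii)]* Suppose that $\log\psi$ is pivotal in the Gaussian model. In the chosen coordinates, restrict its extension to block-diagonal or diagonal matrices. This gives a holomorphic extension to the convex domain required in (i). Its imaginary part is bounded by the argument of Proposition 1. The other implication is immediate.

*[Part (iii)]* By (2), $\arcsin\rho(Z)$ is holomorphic. We have $|\rho(Z)|\le1+\alpha(Z)$ and $|\operatorname{Im}\arcsin w|\le\log(1+2|w|)$, so (1) holds.

Suppose that there is an elliptical pivot. By Lemma A.3, the functions $g_\pm$ in (A.5) can be taken to depend only on directions. At the matrix $Z_y$ in (3) and $u=(\cos\vartheta,\sin\vartheta)'$, the continued density of a direction has modulus
$$
(1+y^2)^{1/2}(1+y^2\sin^22\vartheta)^{-1/2}.
$$
Its integral is $O(\log y)$, so $|F_\pm(Z_y)|=O((\log y)^T)$ as $y\to\infty$. This contradicts $\max|F_\pm(Z_y)|=e^{\tau\operatorname{arsinh}y}\ge y^\tau$. $\square$

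The elliptical part of Theorem 3 needs unbiased estimators that are controlled at every data set. Call $w(Q)=\int h\,dQ^k$ a *polynomial* if $h$ is a bounded complex Borel function of $k$ directions. Here $Q$ ranges over all distributions of a direction. Its influence function is
$$
\dot w_Q(u)=\sum_{a=1}^k\bigl\{\mathbb E_Q[h\mid u_a=u]-w(Q)\bigr\}.
$$
Sums, products and conjugates of polynomials are polynomials. The influence function is a Gateaux derivative and obeys the usual rules of differentiation.

**Lemma A.4.** *Let $\gamma$ be pivotal in the elliptical model and let $\varepsilon>0$. There are $\tau>0$ and polynomials $W_1,\dots,W_d$ with the following properties.*

*(a) $W_l(P_\Sigma)=e^{i\tau\gamma_l(\Sigma)}$ for all $\Sigma$, and $|W_l(Q)|\le1$ for all $Q$.*

*(b) Suppose that $|W_l(Q_N)|\to1$ for all $l$ in a nonempty set $J$. Then, for large $N$, there are matrices $\Sigma_N$ and uniformly bounded $\mathbb R^d$-valued functions $b_N$ such that*
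$$
\int b_Nb_N'\,dQ_N\le V(\Sigma_N)+\varepsilon I,\qquad \sup_u\Bigl|\frac{\dot W_{l,Q_N}(u)}{W_l(Q_N)}-i\tau b_{N,l}(u)\Bigr|\to0\quad(l\in J).
$$

*Proof.* Lemma A.3 and (A.5) give $\tau$ and polynomials $w_l$ with $w_l(P_\Sigma)=e^{i\tau\gamma_l(\Sigma)}$. We modify them without changing their values on the model $\{P_\Sigma\}$.

Let $\mathcal S_\Sigma$ be the complex span of the scores at $P_\Sigma$. The space $\mathcal S_I$ consists of the spherical harmonics of degree two. Define the *defect* of a polynomial $w$ as the supremum over $\Sigma$ of the $L^2(P_\Sigma)$ distance from $\dot w_{P_\Sigma}$ to $\mathcal S_\Sigma$.

*[Step 1: smoothing]* Take $2n-1$ directions, any $n$ of which are linearly independent. Let $v$ be normal to the last $n-1$. Output the direction of
$$
\sum_{a=1}^nE_a\,\frac{u_a}{v'u_a},
$$
where the $E_a$ are independent standard exponential variables. For all other configurations, output $u_1$.

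This rule commutes with invertible linear maps. The displayed vector is an invertible linear image of $(E_a)$. Its distribution is therefore continuous in total variation on the open set of configurations in general position.

If the inputs are independent draws from $P_\Sigma$, so is the output. Indeed, given $v$, every linear functional of $u_a/v'u_a$ is Cauchy or constant. Convex combinations of independent copies preserve these distributions, and the Cramér–Wold theorem applies.

Let $\mathcal R(Q)$ be the output distribution for inputs drawn from $Q$. Then $w\circ\mathcal R$ is a polynomial that agrees with $w$ on the model. Its kernel $h$ is *regular*, by which we mean that the functions $h\circ g$, for all invertible $g$, are uniformly bounded and equicontinuous at each point of an open set of full measure.

At $P_I$, smoothing transforms the influence function by the operator
$$
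f\mapsto\sum_{a=1}^{2n-1}\mathbb E[f(\text{output})\mid u_a=\cdot\,].
$$
This operator has $L^2$ norm at most $2n-1$. It commutes with orthogonal maps, so it preserves each space of spherical harmonics. By invariance, smoothing multiplies the defect by at most $2n-1$.

*[Step 2: reducing the defect]* Call a polynomial *null* if it vanishes on the model. Put $\zeta(u)=(1+is)/(1-is)$, where $s=u^{(2)}/u^{(1)}$ is the ratio of the first two coordinates. This is a bounded holomorphic function of $s$ on the upper half-plane, and $s$ is Cauchy under $P_\Sigma$. So
$$
\int\zeta^j\,dQ-\Bigl(\int\zeta\,dQ\Bigr)^j
$$
is null. For $j\ge2$, its influence function at $P_I$ is $\zeta^j$.

The function $\zeta^j$ has positive inner product with the harmonic $(u^{(1)}+iu^{(2)})^{2j}$. The influence functions of null polynomials at $P_I$ form a linear space that is invariant under orthogonal maps. Its closure therefore contains all harmonics of even degree at least four. These span the orthogonal complement of the constants and $\mathcal S_I$.

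Let $w$ have a regular kernel $h$, and fix $\eta>0$. By the Arzelà–Ascoli theorem and dominated convergence, the family $\{h\circ g\}$ is precompact in $L^2$. The same then holds for the influence functions $\dot w_{P_\Sigma}\circ\Sigma^{1/2}$ in $L^2(P_I)$.

Finitely many null polynomials thus suffice to approximate, within $\eta$, the components of these functions orthogonal to $\mathcal S_I$. For each $\Sigma'$, take the first suitable one and transport it by $\Sigma'^{1/2}$. This gives null polynomials $q_{\Sigma'}$, with uniformly bounded kernels and orders, such that the influence function of $w-q_{\Sigma'}$ at $P_{\Sigma'}$ is within $\eta$ of $\mathcal S_{\Sigma'}$.

The influence function of $w-q_{\Sigma'}$ at $P_\Sigma$ is then within $2\eta$ of $\mathcal S_\Sigma$ whenever $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$, normalized to determinant one, lies in a fixed small neighborhood of $I$. To see this, move $\Sigma'$ to $I$. The density and the score space vary continuously, and influence functions of bounded kernels of bounded order are Lipschitz in total variation.

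Let $\tilde\Sigma$ be the consistent equivariant shape estimator of Tyler (1987a), computed from $m$ directions and set to $I$ where it is undefined. Put
$$
\tilde w(Q)=w(Q)-\int q_{\tilde\Sigma}(Q)\,dQ^m.
$$
This polynomial agrees with $w$ on the model. Because every $q_{\Sigma'}$ is null, the $m$ pilot directions contribute nothing to its influence function at $P_\Sigma$. That influence function is therefore the average over $\tilde\Sigma$ of those of $w-q_{\tilde\Sigma}$. By consistency and equivariance, the defect of $\tilde w$ is at most $3\eta$ for large $m$.

Apply Step 1, then Step 2, then Step 1 again. We may now assume that each $w_l$ has a regular kernel and an arbitrarily small defect.

*[Step 3: distributions near the model]* Where the $w_l(Q)$ are nonzero, put
$$
b_{Q,l}=\tau^{-1}\operatorname{Im}\{\dot w_{l,Q}/w_l(Q)\},\qquad v(Q)=\int b_Qb_Q'\,dQ.
$$
Differentiating $w_l(P_\Sigma)=e^{i\tau\gamma_l(\Sigma)}$ shows that the projection of $b_{P_\Sigma}$ on the scores is the efficient influence function of $\gamma$. Its covariance is $V(\Sigma)$. For small enough defects, $v(P_\Sigma)\le V(\Sigma)+\varepsilon I/2$ for all $\Sigma$.

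Define the invariant distance
$$
\Delta(Q,Q')=\sup_{B=B'}\bigl|Q\{u'Bu>0\}-Q'\{u'Bu>0\}\bigr|.
$$
There is $\delta>0$ such that
$$
\Delta(Q,P_\Sigma)\le3\delta\quad\Longrightarrow\quad 0.9\le|w_l(Q)|\le1.1\ \text{ for all }l,\quad v(Q)\le V(\Sigma)+\varepsilon I. \tag{A.6}
$$

To prove this, move $\Sigma$ to $I$, which replaces each kernel $h$ by some $h\circ g$. If $\Delta(Q_N,P_I)\to0$, then the distribution of $(a'u)^2$ converges for every $a$. Hence $Q_N\to P_I$ weakly. Realize this convergence almost surely. Regularity and dominated convergence then show that the values of the transformed polynomials, and the second moments of their influence functions, converge uniformly in $g$. This gives (A.6).

*[Step 4: all other distributions]* The sets defining $\Delta$ form a Vapnik–Chervonenkis class. By the uniform law of large numbers of Vapnik and Chervonenkis (1971), there is $k$ such that, for every $Q$, the empirical distribution $\hat Q$ of $k$ draws satisfies $\Delta(\hat Q,Q)\le\delta$ with probability at least $3/4$.

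The event $\mathcal E=\{\inf_\Sigma\Delta(\hat Q,P_\Sigma)\le\delta\}$ is invariant. Its probability $p\ge3/4$ is therefore constant on the model. If $\inf_\Sigma\Delta(Q,P_\Sigma)>2\delta$, then $Q^k(\mathcal E)\le1/4$. Hence the polynomial
$$
\chi(Q)=1-\{Q^k(\mathcal E)-p\}^2
$$
takes values in $[0,1]$, equals one on the model, and is at most $3/4$ at distance more than $2\delta$ from it.

By (A.6), we can choose an integer $m$ with $|\chi^mw_l|\le1.1$ everywhere. Put
$$
W_l=\chi\cdot F(\chi^mw_l),\qquad F(z)=z(3-|z|^2)/2.
$$
For $|z|\le1.1$ we have $|F(z)|\le1$. Equality holds only when $|z|=1$, and there $F(z)=z$. This proves (a).

If $|W_l(Q_N)|\to1$, then $\chi(Q_N)\to1$ and $|w_l(Q_N)|\to1$. The first limit implies that $\dot\chi_{Q_N}\to0$ uniformly and that (A.6) eventually applies to $Q_N$. On the unit circle, $dF/F=i\operatorname{Im}(dz/z)$. The chain rule now gives (b), with $b_N=b_{Q_N}$. $\square$

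**Lemma A.5.** *Choose $p_1,\dots,p_M$, with repetition, from a fixed finite set of polynomials whose moduli are at most one. Let $M=O(\sqrt N)$. For any sequence of data sets of size $N$, let $Q_N$ be the empirical distribution. Let $\hat\Pi$ be the U-statistic of the tensor product of the $M$ kernels.*

*(a) If some $p$ occurs at least $L\to\infty$ times and $|p(Q_N)|^L\to0$, then $\hat\Pi\to0$.*

*(b) If $\min_a|p_a(Q_N)|\to1$, then, with everything evaluated at $Q_N$,*
$$
\hat\Pi=\Bigl(\prod_ap_a\Bigr)\exp\Bigl\{-\frac1{2N}\int\Bigl(\sum_a\frac{\dot p_a}{p_a}\Bigr)^2dQ_N\Bigr\}+o(1).
$$

*Proof.* Give the kernels a common order $k$ and a common bound $C\ge1$, and put $m=Mk$. Draw indices $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,N\}$. They are distinct with probability $e^{-m^2/(2N)}+o(1)$, which is bounded away from zero. The statistic $\hat\Pi$ is the conditional expectation of the product of the kernels given this event. Expand its indicator as
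$$
\det\bigl(1\{i_s=i_{s'}\}\bigr)_{s,s'\le m}=\sum_\sigma\operatorname{sgn}(\sigma)\,1\{i_{\sigma(s)}=i_s\text{ for all }s\}.
$$

Suppose that the permutation $\sigma$ has $m-r$ cycles. Its event has probability $N^{-r}$ and involves at most $2r$ kernels. Every other kernel integrates separately to $p_a(Q_N)$. The number of such permutations is the $r$th elementary symmetric function of $1,\dots,m-1$, which is at most $(m^2/2)^r/r!$. Their total contribution is therefore at most $(C^2m^2/2N)^r/r!$, and we may take limits separately for each $r$.

In case (a), the bound has the further factor $|p(Q_N)|^{L-2r}$, which tends to zero.

In case (b), all but $O(m^{2r-1})$ of these permutations consist of $r$ disjoint transpositions that involve $2r$ different kernels. The others contribute $o(1)$. Summing over the $k^2$ transpositions that join kernels $a$ and $a'$ replaces $p_ap_{a'}$ by
$$
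-\frac{p_ap_{a'}}N\Bigl(k^2+\int\frac{\dot p_a\dot p_{a'}}{p_ap_{a'}}\,dQ_N\Bigr).
$$
The contribution for a fixed $r$ is thus
$$
\frac{\prod_ap_a}{r!}\Bigl\{-\frac{m^2}{2N}-\frac1{2N}\int\Bigl(\sum_a\frac{\dot p_a}{p_a}\Bigr)^2dQ_N\Bigr\}^r+o(1).
$$
Sum over $r$ and divide by the probability that the indices are distinct. $\square$

**Proof of Theorem 3.** Assume (a). In the elliptical model, Lemma A.3 lets us use only the directions. The estimators are regular, because their error distributions do not depend on $\Sigma$. In a smooth parametric model, the limit of a regular sequence is the convolution of the efficient normal distribution with some other distribution (Hájek, 1970). This is (b).

Assume (b). By a diagonal argument, it suffices to construct exact pivots whose rescaled error distributions are eventually within any prescribed Prokhorov distance of $\mathcal L$. In the Gaussian model, Lemma A.2 does this. In the elliptical model, we first estimate $\gamma$ modulo a fine lattice and then resolve the ambiguity.

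*[A pivot modulo a lattice]* Fix $\varepsilon\in(0,1)$, and take $\tau$ and $W_l$ from Lemma A.4. Put $\mathcal L_\varepsilon=\mathcal L*N(0,\varepsilon I)*\omega_\varepsilon$. For a constant $a>0$ chosen below, let
$$
N=\lfloor(1-\varepsilon)T\rfloor,\qquad L=\lfloor\sqrt N/(a\tau)\rfloor .
$$

For $j\in\mathbb Z^d$, let $\hat\Pi_j$ be the U-statistic, from the first $N$ directions, of $\prod_lW_l^{Lj_l}$. A negative power means a power of the conjugate. Then $\mathbb E_\Sigma\hat\Pi_j=e^{iL\tau j'\gamma(\Sigma)}$. On the torus $(\mathbb R/2\pi\mathbb Z)^d$, with its uniform probability measure, define
$$
K(y)=1+(1-\varepsilon)\sum_{j\ne0}\hat{\mathcal L}_\varepsilon(j/a)\,\hat\Pi_j\,e^{-ij'y}.
$$
The sum runs over a fixed finite set, because $\hat\omega_\varepsilon$ has compact support. The function $K$ is real and integrates to one.

We claim that $K\ge0$ for every data set once $N$ is large. Take any sequence of data sets. Pass to a subsequence along which $W_l(Q_N)^L\to r_le^{i\vartheta_l}$, with $r_l\in[0,1]$. If $J=\{l:r_l>0\}$ is nonempty, Lemma A.4(b) applies, and we may also assume that $\int b_Nb_N'dQ_N\to v$. Otherwise put $v=0$. Lemma A.5 gives
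$$
\hat\Pi_j\to e^{ij'\vartheta}\,e^{j'vj/(2a^2)}\prod_lr_l^{|j_l|},\qquad\text{with }0^0=1.
$$

By (b), $\hat{\mathcal L}_\varepsilon(t)e^{t'v_Nt/2}$ is a characteristic function whenever $v_N\le V(\Sigma_N)+\varepsilon I$. So its limit $\hat{\mathcal L}_\varepsilon(t)e^{t'vt/2}$ is positive definite. The sequence $e^{ij'\vartheta}\prod_lr_l^{|j_l|}$ is also positive definite, and so is the product of the two. Hence $K$ converges uniformly along the subsequence to $\varepsilon$ plus a nonnegative trigonometric polynomial. This proves the claim.

Draw $y$ from the density $K$. Its Fourier coefficients show that $y-L\tau\gamma(\Sigma)$, modulo $2\pi$, has the same distribution for all $\Sigma$. With probability $1-\varepsilon$ it is distributed as $\xi/a$, where $\xi\sim\mathcal L_\varepsilon$. Otherwise it is uniform.

*[Removing the lattice]* Divide the remaining $T-N$ observations into blocks, and apply one fixed exact pivot to each block. Add independent standard normal noise, so that each coordinate of the error has a positive continuous density. Subtract the known coordinatewise medians of the error, and take coordinatewise sample medians over the blocks. The result $\tilde\gamma$ is an exact pivot that is independent of $y$. Moreover, $\sqrt T(\tilde\gamma-\gamma)$ is tight, and its distribution does not involve $a$.

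Let $\hat\gamma$ be the point of $\{z:L\tau z\equiv y\bmod2\pi\}$ nearest to $\tilde\gamma$. Its error is a fixed function of the two independent errors, $\tilde\gamma-\gamma$ and $y-L\tau\gamma$ modulo $2\pi$. So $\hat\gamma$ is an exact pivot.

Outside the uniform component, $\hat\gamma-\gamma=\xi/(aL\tau)$ whenever
$$
\|\xi-aL\tau(\tilde\gamma-\gamma)\|_\infty<\pi a.
$$
Since $aL\tau\le\sqrt T$, tightness lets us choose $a$ so that this event has probability at least $1-\varepsilon$ for all large $T$. Thus, with probability at least $1-2\varepsilon$,
$$
\sqrt T(\hat\gamma-\gamma)=\{(1-\varepsilon)^{-1/2}+o(1)\}\,\xi .
$$
Finally, $\mathcal L_\varepsilon$ converges weakly to $\mathcal L$ as $\varepsilon\to0$. $\square$
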